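# Constant-Depth Pseudorandom Functions Based on the Quasipolynomial Hardness of Parity with Constant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Furst, Kearns and Lipton proposed hard learning problems as a source of shallow cryptographic primitives, and singled out the problem of learning parity with a constant rate of noise. We obtain pseudorandom functions of constant depth from this problem. All our hardness assumptions and security guarantees concern non-uniform adversaries.

We first give an explicit $\mathrm{AC}^0$ circuit that turns any problem that is hard to weakly predict with constant noise into a noise-free one. The input distribution is unchanged, and the loss in security is polynomial at every level up to $2^n$. For parity, this gives a weak pseudorandom function computed by an $\mathrm{AC}^0$ circuit over one layer of parity gates. Thus $\mathrm{AC}^0[\oplus]$, which is learnable in quasipolynomial time with membership queries, requires time $2^{\Omega(n/\log n)}$ from uniform random examples if noisy parity requires circuits of that size.

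We then show that a weak pseudorandom function in $\mathrm{AC}^0[\oplus]$ that resists all circuits of quasipolynomial size yields a strong one in $\mathrm{AC}^0[\oplus]$ that resists all circuits of polynomial size. Hence pseudorandom functions of constant depth exist if parity with some constant noise rate is hard for circuits of quasipolynomial size.

## 1 Introduction and Motivation

Blum, Furst, Kearns and Lipton [5] showed how to pass from hard learning problems to cryptographic primitives with little increase in circuit depth. Their general constructions start from a noise-free problem, and their generator of large expansion also needs hardness with membership queries. Their concrete problem, learning parity with noise (LPN), has neither property: parity is easy if the noise is removed or if queries are allowed. The generator they obtain from it has expansion ratio below $1+1/n$.

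We show that both properties can be acquired in constant depth. Our results, all for security against circuits, are as follows.

- Suppose a class is hard to weakly predict at some noise rate $\eta\le 1/2-1/\mathrm{polylog}(n)$. Then a fixed $\mathrm{AC}^0$ circuit, applied to independently drawn and randomly shifted members of the class, is hard to weakly predict without noise. Any superpolynomial security $t\le 2^n$ becomes $t^{\Omega(1)}$ (Theorem 4).

- A weak pseudorandom function in $\mathrm{AC}^0[\oplus]$ that is secure against every quasipolynomial size bound yields a polynomially secure strong pseudorandom function in $\mathrm{AC}^0[\oplus]$. Its depth is an absolute constant. An equally secure weak function in $\mathrm{ACC}^0$ yields a strong one in $\mathrm{TC}^0$ (Theorem 5).

- One explicit weak pseudorandom function in $\mathrm{AC}^0\circ\oplus$ is, up to a polynomial, as secure as LPN at every constant noise rate. If LPN at some constant rate is hard for quasipolynomial size, there are polynomially secure strong pseudorandom functions in $\mathrm{AC}^0[\oplus]$ (Theorem 6).

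- Carmosino, Impagliazzo, Kabanets and Kolokolova [12] learn $\mathrm{AC}^0[\oplus]$ under the uniform distribution in quasipolynomial time with membership queries. Without queries, time $2^{\Omega(n/\log n)}$ is necessary, provided that the exponent of the LPN algorithm of Blum, Kalai and Wasserman [6] is optimal up to a constant factor (Corollary 7).

Weak pseudorandom functions in $\mathrm{AC}^0\circ\oplus$ were proposed by Akavia et al. [1], who also studied their relation to LPN. Bogdanov and Rosen [7] broke their candidate in quasipolynomial time, and Boyle et al. [11] proposed a repaired one. The evidence for subexponential security of the candidates in [11] consists of resistance to particular families of attacks. To our knowledge, no function in $\mathrm{AC}^0[\oplus]$ was known to inherit such security from standard LPN.

For strong pseudorandom functions from LPN, Yu and Steinberger [26] obtain almost constant depth. Ding, Jain and Komargodski obtain weak [13] and then strong [14] functions in $\mathrm{NC}^1$, from LPN with inverse-polynomial noise. Constant depth is known under number-theoretic assumptions [21, 25], and for weak functions in $\mathrm{TC}^0$ under lattice assumptions with polynomial modulus [22]. Ball et al. [2] give a heuristic candidate in $\mathrm{AC}^0[\oplus]$.

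Our strong function needs quasipolynomial hardness, and we do not obtain it from the polynomial hardness assumed in [5]. We have made no attempt to optimize depths or exponents.

### 1.1 The Apparent Necessity of Depth

A known way to remove noise is *chaining* [18, 13]: each instance of the problem supplies the noise for the next. The noise of the first instance is then omitted, which is harmless if it almost never affects the output. For security $t$, "almost never" must mean probability below $1/t$. At a constant noise rate this calls for a chain whose length grows like $\log t$.

Constant-depth circuits can follow a process with few states for polylogarithmically many steps. This suggests that quasipolynomial security is the limit in $\mathrm{AC}^0[\oplus]$, as it is for strong functions by [12]. Yet our passage from weak to strong functions needs security beyond every quasipolynomial.

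We overcome this with two processes that run for polynomially many steps and whose outcomes are nevertheless computable in $\mathrm{AC}^0$. One lowers a constant noise rate to an inverse polynomial. The other removes the remaining noise.

## 2 Preliminaries

### 2.1 Learning Models

Fix a constant $q\ge2$ and let $\Sigma=\mathbb Z_q$. A *learning problem* $(\mathcal P,\mathcal D)$ specifies, for each $n$, a distribution $\mathcal D$ over inputs and a distribution $\mathcal P$ over $\Sigma$-valued target functions. The targets have circuits of size polynomial in $n$. As in [5], one target is drawn from $\mathcal P$, and the inputs are drawn from $\mathcal D$ independently of it and of each other.

An *example of fidelity $\delta$* is a pair $\langle x,y\rangle$ in which $y=f(x)$ with probability $\delta$, and otherwise $y$ is uniform in $\Sigma$. For $q=2$, noise rate $\eta$ corresponds to fidelity $1-2\eta$.

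**Definition 1** *A learning problem is* $t$-pseudorandom at fidelity $\delta$ *if no circuit of size $t$, given at most $t$ examples, has advantage greater than $1/t$ in distinguishing examples of fidelity $\delta$ from examples with independent uniform labels. If $q=2$, $\delta=1$ and $\mathcal D$ is uniform, we call $\mathcal P$ a* weak pseudorandom function with security $t$.

For $q=2$ and $\delta\ge 1/\mathrm{poly}(n)$, this is polynomially equivalent to hardness of weak prediction on average (Lemma 8 in the appendix).

**Definition 2** *A keyed family of functions $\{0,1\}^n\to\{0,1\}$ is a* (strong) pseudorandom function *if every oracle circuit family of polynomial size has negligible advantage in distinguishing the function with a uniform key from a uniformly random function.*

### 2.2 Measuring the Complexity of the Constructions

Adversaries are randomized circuits of bounded fan-in. Our constructions have polynomial size, constant depth and unbounded fan-in. The class $\mathrm{AC}^0$ allows AND, OR and NOT gates. The classes $\mathrm{AC}^0[\oplus]$, $\mathrm{ACC}^0$ and $\mathrm{TC}^0$ also allow, respectively, parity gates, gates that count modulo a constant, and majority gates. In $\mathrm{AC}^0\circ\oplus$, parity gates occur only next to the inputs.

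A circuit family is *uniform* if it can be printed in polynomial time. Logarithms are to base 2, and $\mathrm{Ber}(p)$ is a bit with mean $p$. Asymptotic inequalities are asserted for sufficiently large $n$.

## 3 General Results

### 3.1 A Criterion for Combining Noisy Problems

Let $\mu:\Sigma^r\to[0,1]$. For a string $w$ of length at most $r$, write $\mu(w)$ for the average of $\mu$ over all extensions of $w$. In particular, $\mu(\emptyset)$ is the mean of $\mu$. Put $\mu_1=\mu$ and $\mu_0=1-\mu$.

We want functions for which revealing one more symbol almost never reduces either $\mu_b$ by more than a $\delta$ fraction.

**Definition 3** *For $|w|<r$ let*
$$d(w)=\max\Big\{0,\ \max_{a\in\Sigma,\ b\in\{0,1\}}\big[(1-\delta)\mu_b(w)-\mu_b(wa)\big]\Big\}.$$
*The* defect *of $\mu$ at fidelity $\delta$ is $\mathrm{def}_\delta(\mu)=\sum_{j=0}^{r-1}\mathbf E_{w\in\Sigma^j}[d(w)]$.*

This is an approximate form of the Santha–Vazirani condition [24], imposed on the input conditioned on the label. The next lemma can be viewed as an abstract form of chaining. Its correction for noise is the linear one familiar from statistical queries [17].

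Call $\mathcal P$ *symmetric* if, for every fixed $x$, the value $f(x)$ is uniform when $f$ is drawn from $\mathcal P$.

**Lemma 1** *Let $\mathcal P$ be symmetric, and let $\mu$ and all targets have circuits of size $s$. Draw $f_1,\dots,f_r$ independently from $\mathcal P$. Suppose a circuit $A$ has advantage $\alpha$ in distinguishing $m$ examples labeled by $\mathrm{Ber}(\mu(f_1(x),\dots,f_r(x)))$ from $m$ examples labeled by $\mathrm{Ber}(\mu(\emptyset))$. Suppose also that $m\cdot\mathrm{def}_\delta(\mu)\le\alpha\delta/8$.*

*Then a circuit of size $\mathrm{poly}(|A|,m,r,s,1/\alpha,1/\delta)$ has advantage at least $\alpha/(2r)$ in distinguishing $m$ examples of $(\mathcal P,\mathcal D)$ of fidelity $\delta$ from uniformly labeled ones.*

**Proof:** Let $H_j$ be the distribution of $m$ examples labeled by $\mathrm{Ber}(\mu(f_1(x),\dots,f_j(x)))$. Thus $A$ distinguishes $H_r$ from $H_0$. Define
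$$\pi(w,y)=\frac{\mu(wy)-(1-\delta)\mu(w)}{\delta}.$$
If $y$ is uniform, then $\mathbf E[\pi(w,y)]=\mu(w)$. If $y$ is a copy of $a$ of fidelity $\delta$, then
$$\mathbf E[\pi(w,y)]=\delta\pi(w,a)+(1-\delta)\mu(w)=\mu(wa).$$
Since $1-\pi(w,y)=(\mu_0(wy)-(1-\delta)\mu_0(w))/\delta$, both $\pi$ and $1-\pi$ are at least $-d(w)/\delta$. So the point $\bar\pi$ of $[0,1]$ nearest to $\pi$ satisfies $|\bar\pi-\pi|\le d(w)/\delta$.

Consider the following test $A_j$. It draws $f_1,\dots,f_{j-1}$. For each example $\langle x,y\rangle$ it receives, it computes $w=(f_1(x),\dots,f_{j-1}(x))$ and replaces $y$ by $\mathrm{Ber}(\bar\pi(w,y))$. It then runs $A$.

By symmetry, the string $w$ of each individual example is uniform in $\Sigma^{j-1}$. Given the targets and inputs, the new labels are independent. Hence, on examples of fidelity $\delta$, the input to $A$ is within statistical distance $m\,\mathbf E[d(w)]/\delta$ of $H_j$. On uniformly labeled examples, it is within the same distance of $H_{j-1}$. Summing over $j$, the advantages of the tests add up to at least
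$$\alpha-2m\,\mathrm{def}_\delta(\mu)/\delta\ \ge\ 3\alpha/4 .$$
So some $A_j$ has advantage at least $3\alpha/(4r)$.

To implement this test, estimate $\mu(w)$ and $\mu(wy)$ from $k$ random extensions each. The expected error in $\bar\pi$ is at most $1/(\delta\sqrt k)$. For $k=\lceil(32mr/(\alpha\delta))^2\rceil$, this changes each acceptance probability by at most $\alpha/(32r)$. Arithmetic and sampling at finite precision contribute at most as much again, at polynomial cost. The remaining advantage exceeds $\alpha/(2r)$. Finally, fix $f_1,\dots,f_{j-1}$ by averaging. □

### 3.2 Removing a Low Rate of Noise

From now on, $T$ is the power of two with $n\le T<2n$, and $\theta=1/(5T^2)$.

Informally, the next function describes a process in which one particle is created per round and particles are removed rarely. The output is chosen afresh whenever no particle remains. It is very unlikely that none remains at the end. Even so, the effect of changing one bit can be undone by a few changes to later bits.

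**Lemma 2** *There is a balanced boolean function $g$ on $r=\mathrm{poly}(n)$ bits, computed by uniform $\mathrm{AC}^0$ circuits of depth 5, such that $\mathrm{def}_\delta(g)\le r2^{1-T}$ for every $\delta\ge1-\theta$.*

**Proof:** Divide the input $u$ into rounds $0,\dots,T$, in this order. Round 0 is a single bit $v_0$. Round $k\ge1$ consists of blocks $z_{1,k},\dots,z_{k,k}$, each of $\log(2T)$ bits, followed by a bit $v_k$.

A block *fires* if all its bits are 1. Particle $i$ is *removed by round $k$* if some $z_{i,l}$ with $i\le l\le k$ fires. Round $k$ is *clear* if particles $1,\dots,k$ are all removed by round $k$. Round 0 is always clear. Let $\tau(u)$ be the last clear round, and set
$$g(u)=v_{\tau(u)}.$$

Being clear is an AND of ORs of ANDs, so $g$ has depth 5. It is balanced because $\tau$ does not depend on the bits $v_k$. Each particle has at most $T$ blocks, so it is removed by round $T$ with probability at most $1/2$, independently of the others. Thus round $T$ is clear with probability at most $2^{-T}$.

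Fix a bit position $j$, lying in round $k$, and let $u^j$ denote $u$ with this bit flipped. Call $u$ *bad* if round $T$ is clear in $u$ or in $u^j$. At most a $2^{1-T}$ fraction of strings are bad. For every other $u$, we construct a string $u'$ that agrees with $u^j$ through position $j$ and has $g(u')=g(u)$.

*Case 1: neither $u$ nor $u^j$ has a clear round numbered $k$ or higher.* The two strings agree before round $k$, so $g(u^j)=g(u)$. Take $u'=u^j$.

*Case 2: one of them has a clear round $k^*\ge k$.* Then $k<T$, because $u$ is not bad. Starting from $u^j$, make $z_{k+1,k+1}$ fire. If position $j$ lies in a block $z_{i,k}$, also make $z_{i,k+1}$ fire.

For every $l\ge k+1$, a particle removed by round $l$ in either $u$ or $u^j$ is removed by round $l$ in the new string. So if $k^*>k$, round $k^*$ is clear in the new string, and if $k^*=k$, round $k+1$ is clear. In either event the last clear round $\tau'$ of the new string exceeds $k$. Set $v_{\tau'}=g(u)$ to obtain $u'$.

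In both cases, $u$ is determined by $u'$, the former contents of at most two blocks whose locations depend only on $j$, and the former value of $v_{\tau(u')}$. So each $u'$ has at most $2(2T)^2=8T^2$ preimages.

Let $|w|=j-1$, let $\bar a=1-a$, and let $\beta(\cdot)$ denote the fraction of extensions that are bad. Counting the extensions of $w\bar a$ on which $g=b$ gives
$$g_b(w\bar a)\le 8T^2g_b(wa)+\beta(w\bar a).$$
Averaging with $g_b(wa)$, we get $g_b(w)\le5T^2g_b(wa)+\beta(w)$. Since $1-\delta\le1/(5T^2)$, it follows that $d(w)\le\beta(w)$. Hence each position contributes at most $2^{1-T}$ to the defect. □

### 3.3 Reducing a High Rate of Noise via a Random Walk

A random walk with small steps can turn a faint bias into a nearly certain outcome. The difficulty is that $\mathrm{AC}^0$ cannot add up a long sequence of steps. We therefore let our walker wait until a short-lived *scout* reaches it, and move only in the scout's company. Waiting preserves the martingale property, and it allows the walker's position to be expressed by comparisons alone.

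**Lemma 3** *Fix $q$ and an integer $a\ge1$. There are $r=\mathrm{poly}(n)$, a number $\delta'\ge1-\theta$, a polynomial-time computable $\mu:\Sigma^r\to[0,1]$, and a function $h:\Sigma^r\to\{0,1\}$ such that:*

1. *$\mu(\emptyset)=1/2$, and $\mathrm{def}_\delta(\mu)=0$ for every $\delta\ge1/\log^a n$;*
2. *$\mu(u)=\delta'h(u)+(1-\delta')/2$ for all but an $e^{-T}$ fraction of strings $u$;*
3. *$h$ has uniform $\mathrm{AC}^0$ circuits of depth $O(a)$.*

**Proof:** *The walk.* Let $Q=q^\ell$ be the least power of $q$ that is at least $8\lceil\log n\rceil^a$. Put
$$M=\lfloor Q/2\rfloor+1,\qquad\gamma=(Q-M)/M,\qquad W=\lceil Q\ln(1/\theta)\rceil .$$
Then $1/Q\le1-\gamma\le4/Q$. Consequently $\gamma^2\ge1-1/\log^a n$ and $\theta^8/3\le\gamma^W\le\theta$. Let $\delta'=1-\gamma^W$.

The positions are $-W,\dots,W$, and the two ends are absorbing. One *step* reads $\ell$ symbols, and so has $Q$ outcomes. At a position with $0<|p|<W$, exactly $M$ outcomes move one unit away from 0 and the rest move one unit toward 0. At 0, exactly $\lfloor Q/2\rfloor$ outcomes move in each direction, and any remaining outcome stays. Define
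$$V(p)=\gamma^{|p|}/2\quad(p\le0),\qquad V(p)=1-\gamma^p/2\quad(p\ge0).$$
One step preserves the expectation of $V$. At 0 this follows from symmetry, and elsewhere from $M\gamma+(Q-M)/\gamma=Q$.

Also, $\gamma V(p)\le V(p-1)\le V(p)$. For $p\le0$ this is immediate, and for $p\ge1$ we have $0\le V(p)-V(p-1)\le(1-\gamma)/2\le(1-\gamma)V(p)$. Since $1-V(p)=V(-p)$, one step changes each of $V$ and $1-V$ by a factor in $[\gamma,1/\gamma]$.

*The functions.* Put
$$\xi=\theta^8/(12Q),\qquad B=4W^2\lceil\log(1/\xi)\rceil,\qquad R=\lceil T/\xi\rceil .$$
The input consists of $R$ rounds of $B$ steps each. In each round a new scout starts at $-W+1$ and performs the steps of that round. The walker starts at 0 and persists from round to round. At each step, it makes the scout's move if the two occupy the same position, and otherwise it stays where it is.

Let $p_i$ be the walker's position after round $i$. Set $\mu(u)=V(p_R)$, and let $h(u)=1$ exactly when $p_R=W$.

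*Proof of (1).* Whether the walker follows a step is determined by earlier symbols. So its value under $V$ is a martingale, and at a boundary between steps $\mu(w)$ equals $V$ of its current position. In particular, $\mu(\emptyset)=1/2$.

Suppose the symbol following $w$ belongs to a step that the walker begins at $p$. For every symbol $c$, both $\mu(w)$ and $\mu(wc)$ are averages of numbers in $[\gamma V(p),V(p)/\gamma]$. Hence $\mu(wc)\ge\gamma^2\mu(w)\ge(1-\delta)\mu(w)$. The same argument applies to $1-\mu$, so the defect is zero.

*Proof of (2).* The identity holds whenever $|p_R|=W$. If some scout reaches $W$, then either the walker is already absorbed, or the scout meets it and takes it to $W$. It therefore suffices to show that each scout reaches $W$ with probability at least $\xi$, since the scouts are independent and $(1-\xi)^R\le e^{-T}$.

Before absorption, each step increases the expected square of the position by at least $1/2$. From any position, the expected time to absorption is thus at most $2W^2$. By Markov's inequality, each stretch of $4W^2$ steps leads to absorption with probability at least $1/2$. So a scout remains unabsorbed after $B$ steps with probability at most $\xi$.

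By optional stopping, a scout allowed to run forever would be absorbed at $W$ with probability
$$\frac{V(-W+1)-V(-W)}{V(W)-V(-W)}\ \ge\ \frac{\gamma^{W}(1-\gamma)}2\ \ge\ \frac{\theta^8}{6Q}=2\xi .$$
Subtracting the two bounds proves the claim.

*Proof of (3).* Let $Y_i$ be the final position of scout $i$, and let $Z_i\ge Y_i$ be its highest position. The scout visits every position from $-W+1$ to $Z_i$. Define $k_0=Y_0=0$ and
$$k_i=\begin{cases}Y_i&\text{if }k_{i-1}\le Z_i,\\ k_{i-1}&\text{otherwise.}\end{cases}$$
Then $k_i=p_i$ up to and including the first round in which the walker is absorbed. We claim that $k_i=\max S_i$, where
$$S_i=\{\,Y_j:\ 0\le j\le i,\ \text{and } Y_j>Z_l\text{ for all }l\text{ with }j<l\le i\,\}.$$
Indeed, $S_i=\{y\in S_{i-1}:y>Z_i\}\cup\{Y_i\}$. If $\max S_{i-1}\le Z_i$, then $S_i=\{Y_i\}$. Otherwise the old maximum survives, and it exceeds $Z_i\ge Y_i$. The claim follows by induction. Therefore
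$$[k_i\ge c]=\bigvee_{j\le i}\ \bigvee_{y\ge c}\Big([Y_j=y]\wedge\bigwedge_{j<l\le i}[Z_l<y]\Big),$$
$$h=\bigvee_{i\le R}\Big([k_i\ge W]\wedge\bigwedge_{j<i}[k_j\ge-W+1]\Big).$$

Each pair $(Y_i,Z_i)$ is computed from round $i$ alone, by an automaton with $O(W^2)$ states that reads $B=O(\log^{2a+3}n)$ letters. By Lemma 9 in the appendix, the predicates $[Y_i=y]$ and $[Z_i<y]$ have $\mathrm{AC}^0$ circuits of depth $O(a)$. □

### 3.4 A Weak Pseudorandom Function Based on Hardness with Noise

Let $h$ be the function of Lemma 3, on $r_1$ symbols, and let $g$ be the function of Lemma 2, on $r_2$ bits. Independently draw targets $f_{ij}$ from $\mathcal P$, uniform symbols $c_{ij}$ and uniform bits $b_i$, for $i\le r_2$ and $j\le r_1$. Define
$$F_i(x)=h\big(f_{i1}(x)+c_{i1},\dots,f_{ir_1}(x)+c_{ir_1}\big),$$
$$F(x)=g\big(F_1(x)\oplus b_1,\dots,F_{r_2}(x)\oplus b_{r_2}\big).$$
Let $\mathcal P^*$ be the distribution of $F$. The circuit above the targets is in uniform $\mathrm{AC}^0$, has depth $O(a)$, and depends only on $n$, $q$ and $a$.

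**Theorem 4** *There is a constant $C$, depending only on $q$, $a$ and the polynomial size bound for the targets, such that the following holds for all large $n$. If $(\mathcal P,\mathcal D)$ is $t$-pseudorandom at some fidelity $\delta\ge1/\log^a n$, where $n^C\le t\le2^n$, then $(\mathcal P^*,\mathcal D)$ is $t^{1/C}$-pseudorandom without noise.*

**Proof:** Take $C\ge3$ and put $t'=t^{1/C}$, so that $n\le t'\le2^{n/3}$. Suppose a circuit of size $t'$ distinguishes $m\le t'$ examples of $F$ from uniformly labeled ones with advantage $\alpha>1/t'$.

The distribution of $F_i\oplus b_i$ is symmetric, $g$ is balanced, and $mr_22^{1-T}\le\alpha\delta'/8$. Lemmas 1 and 2 therefore give a test with advantage $\alpha/(2r_2)$ against examples of $F_1\oplus b_1$ of fidelity $\delta'$. By adding a suitable fixed bit to all labels, we obtain such a test against $F_1$.

For every $x$, the argument $u$ of $h$ in $F_1(x)$ is uniform. By Lemma 3(2), $m$ examples of $F_1$ of fidelity $\delta'$ are within statistical distance $me^{-T}\le\alpha/(4r_2)$ of examples labeled by $\mathrm{Ber}(\mu(u))$.

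Now apply Lemma 1 to $\mu$, which has mean $1/2$ and defect zero. We obtain a test with advantage $\alpha/(8r_1r_2)$ against examples of $f+c$ of fidelity $\delta$. Adding a suitable fixed symbol to all labels gives a test against $(\mathcal P,\mathcal D)$.

Its size and its inverse advantage are bounded by a fixed polynomial in $t'$. For sufficiently large $C$, both are less than $t$, a contradiction. □

The restriction on $\delta$ cannot be relaxed by finding a better $\mathrm{AC}^0$ function of small defect (Lemma 10).

### 3.5 Security against Queries via Razborov's Polynomials

The constructions of Goldreich, Goldwasser and Micali [16] and of Naor and Reingold [20] produce a pseudorandom table of $n^j$ bits from $j$ sequential uses of a weak pseudorandom function. No fixed $j$ handles all polynomial adversaries, so the depth is unbounded.

We run the weak function on inputs much shorter than $n$, and flatten all $j$ layers into one polynomial by Razborov's method [23]. Hashing into a table is due to Levin [19], and the use of tables of many sizes follows [4, 15]. Reduced security parameters are used in [14] to obtain logarithmic depth.

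**Theorem 5** *Let $E_\lambda(k,x)$ have uniformly distributed keys $k\in\{0,1\}^{\kappa}$, where $\kappa=\mathrm{poly}(\lambda)$, and inputs $x\in\{0,1\}^\lambda$. Suppose that for every constant $c$ it is a weak pseudorandom function with security $2^{\log^c\lambda}$ for all large $\lambda$.*

1. *If $E$ is in uniform $\mathrm{AC}^0[\oplus]$ as a function of key and input, then there is a strong pseudorandom function in uniform $\mathrm{AC}^0[\oplus]$, whose depth is an absolute constant.*
2. *If $E$ is in $\mathrm{ACC}^0$ as a function of key and input, then there is a strong pseudorandom function in (non-uniform) $\mathrm{TC}^0$.*

**Proof:** We prove (1), and then give the change needed for (2).

*The cascade.* For $j\ge1$, define $C_j(K;x_1,\dots,x_j)$ as follows. Let $K_0=K$ have $\kappa^j$ bits. To obtain $K_i$, cut $K_{i-1}$ into keys of $\kappa$ bits and evaluate $E_\lambda$ under each of them at $x_i$. Then $K_i$ has $\kappa^{j-i}$ bits. The output is the single bit $K_j$. This circuit has depth $O(j)$ and size $S=\lambda^{O(j)}$, counting its inputs.

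*Flattening.* Express the AND gates of $C_j$ by OR and NOT gates. With $\ell=\lceil\log S\rceil+2$, replace each gate $\mathrm{OR}(z_1,z_2,\dots)$ by the polynomial
$$1+\prod_{l=1}^{\ell}\Big(1+\sum_i\rho_{li}z_i\Big)$$
over $\mathbb F_2$, using fresh random bits $\rho_{li}$. On any fixed values $z_i$, this errs with probability at most $2^{-\ell}$. The result is a polynomial $P_j$ that agrees with $C_j$, on each fixed input, with probability at least $3/4$ over $\rho$.

Counting the bits $\rho$ as variables, $P_j$ has $\mathrm{poly}(S)$ variables and degree $(2\ell)^{O(j)}$. So there is an integer $e$, depending only on $E$, with the following property. Whenever $\log\lambda\ge\max(j,2)$, the multilinear expansion of $P_j$ has at most $2^{(\log\lambda)^{ej}}$ variables and monomials, and it can be computed in time polynomial in this bound.

For input length $n$, we use $C_j$ and $P_j$ with the parameter
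$$\lambda_j=2^{\lfloor(\log n)^{1/(ej)}\rfloor}.$$
Let $J$ be the largest $j$ for which $\log\lambda_j\ge\max(j,2)$. Then $J\le\log n$, and $J$ tends to infinity with $n$. For each $j\le J$, the polynomial $P_j$ has at most $n$ variables and at most $n$ monomials.

*The function.* Put $\nu=\lceil\log n\rceil$, $N=2^\nu$ and $L=2\nu^2+1$. For each $j\le J$, the key contains the following independent uniform objects:

- a string $K$ for $C_j$;
- for each $i\le j$, a *pool* of inputs $x_{i,1},\dots,x_{i,N}\in\{0,1\}^{\lambda_j}$;
- $L$ settings of the bits $\rho$ of $P_j$;
- a binary matrix $H_j$ with $j\nu$ rows and $n$ columns.

For $y\in[N]^j$, let $\Gamma_j(y)=C_j(K;x_{1,y_1},\dots,x_{j,y_j})$. Let $\tilde\Gamma_j(y)$ be the majority of the $L$ evaluations of $P_j$ on the same arguments. Identifying $[N]^j$ with $\{0,1\}^{j\nu}$, define
$$G(x)=\bigoplus_{j=1}^{J}\tilde\Gamma_j(H_jx).$$

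Computing $H_jx$ takes depth 2, as does selecting from the pools, and as does evaluating the expansion of $P_j$. The majority of $L$ bits has absolutely bounded depth by Lemma 9. One parity gate completes the circuit, which is uniform and has polynomial size.

*The tables are pseudorandom.* Fix a constant $j$. We have $\log n\le(1+\log\lambda_j)^{ej}\le(\log\lambda_j)^{2ej}$. The hypothesis with $c=4ej$ shows that $E_{\lambda_j}$ has security at least $2^{\log^2n}$ for large $n$.

Consider hybrids $0,\dots,j$ for the whole table $\Gamma_j$. In hybrid $i$, the $N^i$ strings $K_i$, one for each prefix $(y_1,\dots,y_i)$, are independent and uniform, and the later strings are computed from them. Hybrid 0 is $\Gamma_j$, and hybrid $j$ is a uniform table.

In hybrid $i-1$, the strings $K_i$ arise by evaluating $N^{i-1}\kappa^{j-i}$ independent uniform keys on pool $i$. We pass to hybrid $i$ by replacing the $N$ outputs of one key at a time with random bits. A polynomial-size test for one replacement gives a test of size $\mathrm{poly}(n)$ against $E_{\lambda_j}$: use the inputs of its $N$ examples as pool $i$, use their labels as the outputs of that key, and generate everything else. There are only polynomially many replacements, so $\Gamma_j$ is indistinguishable from a uniform table.

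By Hoeffding's inequality, $\tilde\Gamma_j$ differs anywhere from $\Gamma_j$ with probability at most $N^j\exp(-L/8)$, which is negligible. Hence $\tilde\Gamma_j$ is also indistinguishable from a uniform table.

*Security of $G$.* Suppose an oracle circuit of size $n^c$, with $c$ an integer, has advantage $n^{-c}$ for infinitely many $n$. Take $j=3c+1$, which is at most $J$ for large $n$. Replacing $\tilde\Gamma_j$ by a uniform table changes the acceptance probability negligibly, since the table has polynomial size and the rest of the key is independent of it.

After this replacement, the answers to distinct queries are fresh uniform bits until two queries collide under $H_j$. Couple this experiment with the one in which the oracle is a random function. In the latter, the queries are independent of $H_j$, so a collision occurs with probability at most $n^{2c}/N^j\le n^{-c-1}$. The total advantage is thus less than $n^{-c}$ for large $n$, a contradiction.

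For (2), we use the theorem of Beigel and Tarui [3]. For every fixed depth and modulus, an $\mathrm{ACC}^0$ circuit of size $S$ is equivalent to a symmetric function of $2^{(\log S)^{O(1)}}$ AND gates. Thus there are constants $e_j$ such that $C_j$ has such a representation of total size $2^{(\log\lambda)^{e_j}}$ for all $\lambda\ge4$. Define $\lambda_j$ with $e_j$ in place of $ej$, use all $j\le\log n$ for which $\lambda_j\ge4$, and compute $\Gamma_j$ exactly. Symmetric functions have threshold circuits of fixed depth, and the security proof is unchanged. □

Part (2) applies, for example, to the mod-2/mod-3 weak candidate of Boneh et al. [8], under its conjectured exponential security.

## 4 Pseudorandom Functions Based on Parity with Noise

For $s\in\{0,1\}^n$, let $f_s(x)=\langle s,x\rangle\bmod2$. We state the assumption of [5] for circuits, with an explicit size bound.

**The Parity Assumption at level $t(n)$:** There is a constant $0<\eta<1/2$ such that, for all large $n$, no circuit of size $t(n)$ recovers every $s$ with probability at least $2/3$ from uniform examples of $f_s$ with noise rate $\eta$.

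The *quasipolynomial parity assumption* says that a single $\eta$ works for all levels $2^{\log^cn}$. The algorithm of [6] takes time $2^{O(n/\log n)}$, and we know of none that takes time $2^{o(n/\log n)}$.

Let $F$ be the function of Section 3.4, with $q=2$, $a=1$, and uniformly random parities as targets. Its key is a uniform string of polynomial length. For each key, $F$ is in $\mathrm{AC}^0\circ\oplus$. As a function of key and input, it is in uniform $\mathrm{AC}^0[\oplus]$. Its definition involves neither $\eta$ nor $t$.

**Theorem 6** *There is an absolute constant $C$ such that:*

1. *Under the parity assumption at level $t$, where $n^C\le t\le2^n$, the family $F$ is a weak pseudorandom function with security $t^{1/C}$ for all large $n$.*
2. *Under the quasipolynomial parity assumption, there is a strong pseudorandom function in uniform $\mathrm{AC}^0[\oplus]$, secure against circuits of polynomial size.*

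**Proof:** We first recall the reduction from search to decision, which is essentially that of [5]. Suppose a test of size $t_1\ge n$ has advantage $1/t_1$ against noisy examples of a uniformly random parity. We are given noisy examples of an arbitrary $f_s$, and wish to find $s_i$.

Take a batch of examples and replace coordinate $i$ of each input by a fresh random bit. Then choose one uniform $s'$ for the batch and add $f_{s'}(x)$ to each label, where $x$ is the modified input. If $s_i=0$, the result is a noisy sample of a uniformly random parity. If $s_i=1$, the labels are uniform and independent of the inputs. So $O(t_1^2\log n)$ batches determine $s_i$ with error at most $1/(3n)$, and we recover $s$ with a circuit of size $t_1^{O(1)}$.

The assumption at level $t$ therefore makes parity $t^{\Omega(1)}$-pseudorandom at fidelity $1-2\eta$. This fidelity exceeds $1/\log n$ for large $n$, and Theorem 4 gives (1).

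Under the quasipolynomial assumption, part (1) shows that the single family $F$ has security $2^{\log^cn}$ for every $c$. Theorem 5 gives (2). □

**Corollary 7** *There is a class of $\mathrm{AC}^0\circ\oplus$ circuits on $n$ variables, of fixed depth and fixed polynomial size, with the following property. Under the parity assumption at any superpolynomial level $t\le2^n$, predicting this class from noise-free uniform examples with inverse-polynomial advantage requires time $t^{\Omega(1)}$. In particular, the assumption at level $2^{\Omega(n/\log n)}$ gives a lower bound of $2^{\Omega(n/\log n)}$.*

**Proof:** Apply Lemma 8 to the family $F$ of Theorem 6. Circuits simulate algorithms with polynomial overhead. □

## 5 Technical Appendix

The first lemma relates Definition 1 to the prediction model of [5]. A *predictor with advantage $\alpha$* receives a sample and a fresh input $x$, and outputs $f(x)$ with probability at least $1/2+\alpha$.

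**Lemma 8** *Let $q=2$, and let examples have fidelity $\delta$. A predictor with advantage $\alpha$ gives a distinguisher with advantage $\delta\alpha$. A distinguisher with advantage $\alpha$ on $m$ examples gives a predictor with advantage $\alpha/m$. Both reductions have polynomial overhead.*

**Proof:** For the first statement, predict the label of one extra example and accept if the prediction matches. For the second, Yao's next-bit argument [27] predicts some noisy label from the inputs and the earlier labels, with advantage $\alpha/m$. The noise in that label is independent of the prediction, so the advantage in predicting the true label is at least as large. □

The second lemma is the standard divide-and-conquer simulation of Nepomnjaščiĭ [10].

**Lemma 9** *Fix an integer $b$. Suppose an explicitly given automaton has at most $\log^bn$ states and reads at most $\log^bn$ letters, each encoded by $O(\log\log n)$ bits. Then its final state can be computed by uniform $\mathrm{AC}^0$ circuits of size $\mathrm{poly}(n)$ and depth $O(b)$.*

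**Proof:** To test whether a word leads from one given state to another, cut it into at most $k=\lceil\sqrt{\log n}\rceil$ nearly equal pieces. Take an OR, over the at most $(\log^bn)^k=n^{o(1)}$ choices of intermediate states, of the AND of the tests for the pieces. After $2b$ levels of recursion the pieces are single letters, and each test is a DNF of polylogarithmic size. □

The last lemma shows that fidelity $1/\mathrm{polylog}(n)$ is the limit of our criterion in $\mathrm{AC}^0$.

**Lemma 10** *If a balanced function $g:\{0,1\}^r\to\{0,1\}$ has an AND/OR/NOT circuit of size $S$ and depth $D$, and $\mathrm{def}_\delta(g)\le1/4$, then $1/\delta\le O(\log S)^{D-1}$.*

**Proof:** For uniform $w\in\{0,1\}^{j-1}$, let $\Delta_j=|g(w1)-g(w)|\le1/2$. Choosing $b$ with $g_b(w)\le1/2$ in Definition 3 gives $\Delta_j\le\delta/2+d(w)$. Also $\sum_j\mathbf E[\Delta_j]\le I/2$, where $I$ is the average sensitivity of $g$. By orthogonality of martingale differences,
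$$\frac14=\sum_j\mathbf E[\Delta_j^2]\le\frac{\delta I}{4}+\frac{\mathrm{def}_\delta(g)}2 .$$
Hence $I\ge1/(2\delta)$. Boppana's theorem [9] states that $I\le O(\log S)^{D-1}$. □
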